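# A short proof of the learning separation between group convolutional and fully connected networks

Claude

*Autonomous unpublished manuscript*

## Abstract

Group convolutional neural networks (G-CNNs) have a symmetry built into their architecture, while fully connected networks (FCNs) must infer it from data. Kiani and Nguyen quantified this difference for the coset equality function on a finite group $G$: their G-CNN generalizes from $O(1)$ samples, and an FCN needs $\Omega(|G|)$. Their proof goes through VC theory and the permutation equivariance of each optimizer. Here, we give a shorter proof that needs neither. The G-CNN can express at most sixteen classifiers, whatever the group. In the FCN, two input coordinates that agree on the training set receive identical gradients. These two observations recover the full separation, with slightly better bounds on both sides.

## 1 Introduction

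G-CNNs [2] share weights across the elements of a group, which should reduce the amount of data needed to learn a symmetric target. Since a wide FCN can simulate a G-CNN, a proof of this advantage must take training into account. Ng [7] showed that symmetries of a training algorithm lead to sample complexity lower bounds, and Li, Zhang and Arora [6] used this principle to separate convolutional networks from FCNs. Later separations combine it with Fano's inequality [5, 8], and it also yields computational lower bounds [1].

Kiani and Nguyen [4] proved a separation over general finite groups using the coset equality function. Theirs is the only proof of that result we know of. For the upper bound, they analyze the layers of the G-CNN in two lemmas and then apply the Vapnik–Chervonenkis (VC) theorem. For the lower bound, they prove that gradient descent is permutation equivariant, extend this to other optimizers case by case, and condition on a transposition fixing the training set.

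In this note, each half rests on one short lemma. The first evaluates the G-CNN in closed form, so that a count of sixteen classifiers replaces VC theory. The second treats all the optimizers at once, using a single training set on which two columns of weights enter the network only through their sum. The lower bound is then one inequality. The only outside result we use is Hoeffding's inequality, and it is needed only for the distribution-free bound.

Several ideas are borrowed. The transposition in Theorem 3.4 is that of [4], who follow [6, 7]. Coupling two training runs is a standard device [1, 6], of which we need only a degenerate case. Bounding generalization through a fixed partition of the inputs is also standard (see [9]), and Theorem 3.2(c) parallels the upper bound for the texture task in [6]. Our contribution is the shorter route through these ideas.

## 2 Notation and problem setting

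We work in the setting of [4]. Let $G$ be a finite group and $H$ a nontrivial proper subgroup with $k=|G|/|H|$ left cosets. In asymptotic statements $|H|$ is fixed, so $k=\Theta(|G|)$. Inputs are vectors $\boldsymbol x\in\{-1,+1\}^G$, and $S=\{(\boldsymbol x^{(i)},y^{(i)})\}_{i=1}^m$ denotes a training set. Error means probability of misclassification. For a randomized algorithm, this probability includes the algorithm's own randomness.

**Definition 2.1** (Permutation equivariance). An algorithm $\mathcal A$ is permutation equivariant if $\mathcal A(\pi S)(\pi\boldsymbol x)$ and $\mathcal A(S)(\boldsymbol x)$ have the same distribution for all $S$, all $\boldsymbol x$ and all coordinate permutations $\pi$. Here $\pi S$ is obtained by applying $\pi$ to each training input.

**Target function** The coset equality function is $f^*(\boldsymbol x)=+1$ if $\boldsymbol x$ is constant on each left coset of $H$, and $f^*(\boldsymbol x)=-1$ otherwise.

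**Distribution** Designate one element of each coset as its *last* element. For a coset $T$, let $\boldsymbol x_T$ be $+1$ on $T$ and $-1$ elsewhere. For $T'\ne T$, obtain $\boldsymbol x_{T,T'}$ from $\boldsymbol x_T$ by swapping the last coordinates of $T$ and $T'$. To sample from $P$, draw a uniformly random ordered pair $(T,T')$ of distinct cosets, and return $(\boldsymbol x_T,+1)$ or $(\boldsymbol x_{T,T'},-1)$ with probability $1/2$ each.

**G-CNN structure** The filter has $q$ channels with weights $w_1,\dots,w_q$, supported on a fixed element $v\in G$. Composing the layers in [4, Equations 5–7] gives

$$\mathrm{NN}_G(\boldsymbol x)=b+w_L\,\min_{T\in G/H}\ \max_{j\in[q]}\ \min_{u\in T}\ \mathrm{ReLU}(w_j\,x_{vu}).\tag{1}$$

**FCN structure** The FCN reads its input only through a product $\boldsymbol W\boldsymbol x$, where $\boldsymbol W$ has one column for each element of $G$. Its depth and widths are arbitrary, so the three-layer network of [4] is included. Both networks predict the sign of their output, with a fixed convention at zero.

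**Initialization and training** Parameters start as independent standard Gaussians. The FCN is trained for any fixed number of steps on any loss, such as the exponential loss of [4]. Each step computes a gradient by backpropagation on a minibatch chosen independently of the initialization. All scalar parameters are then updated by a common rule, applied to their own past values and gradients. The rule may also use symmetric functions of the current and past parameter vectors, such as their norms. This covers gradient descent, SGD, momentum, AdaGrad and Adam, with or without $L_p$ regularization.

## 3 Main results

The separation consists of an upper bound for the G-CNN and a lower bound for FCNs and all permutation equivariant algorithms [4, Theorems 3.3 and 3.5]. We prove them in that order.

### 3.1 G-CNN generalizes from $O(1)$ samples

We begin by evaluating the network.

**Lemma 3.1.** *For $s=\pm1$, let $a_s=\max_j\mathrm{ReLU}(s\,w_j)$. Then*

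$$\mathrm{NN}_G(\boldsymbol x)=\begin{cases}b&\text{if }f^*(\boldsymbol x)=-1,\\[2pt] b+w_L\min_{g\in G}a_{x_g}&\text{if }f^*(\boldsymbol x)=+1.\end{cases}\tag{2}$$

*Proof.* The term indexed by $T$ in (1) reads $\boldsymbol x$ on $vT$, and $vT$ runs over all left cosets as $T$ does. If $\boldsymbol x$ takes both signs on $vT$, the inner minimum vanishes in every channel, so the term is $0$. If $\boldsymbol x$ equals $s$ throughout $vT$, the term is $a_s\ge0$. Taking the minimum over $T$ gives (2). □

**Theorem 3.2.** *Let $0<\delta<1$. Each of the following holds with probability at least $1-\delta$.*

*(a) If $q\ge\log_2(2/\delta)$, then the randomly initialized filter, with suitable $w_L$ and $b$, classifies every input according to $f^*$.*

*(b) Given $m$ independent samples from any distribution, the training and test errors of the G-CNN differ by at most*

$$\sqrt{\frac{\ln(32/\delta)}{2m}},\tag{3}$$

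*simultaneously for all values of its parameters.*

*(c) Given $m\ge\log_2(2/\delta)$ independent samples from $P$, every choice of parameters with zero training error has zero test error.*

*Proof.* (a) The filter contains weights of both signs except with probability $2^{1-q}\le\delta$. In that case $a=\min(a_{+1},a_{-1})>0$, and we take $w_L=1$ and $b=-a/2$ in (2).

(b) Split the inputs into four cells: the inputs with $f^*=-1$, the all-$(+1)$ vector, the all-$(-1)$ vector, and the rest. By (2), the network is constant on each cell for all parameter values, so it expresses at most $2^4=16$ classifiers. Hoeffding's inequality [3] states that the average of $m$ i.i.d. Bernoulli variables is more than $\varepsilon$ from its mean with probability at most $2e^{-2m\varepsilon^2}$. Thus some classifier has a gap above $\varepsilon$ with probability at most $32e^{-2m\varepsilon^2}$, which equals $\delta$ when $\varepsilon$ is given by (3).

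(c) The negative examples of $P$ lie in the first cell and the positive examples in the fourth. A network that is correct on one example of each label is therefore correct on the whole support. Both labels occur in the sample except with probability $2^{1-m}\le\delta$. □

Parts (a) and (b) hold together with probability at least $1-2\delta$. They give [4, Theorem 3.3], with the $\ln m$ term of the VC bound removed. None of the bounds depends on $G$.

### 3.2 FCN needs $\Omega(|G|)$ samples to generalize

Fix a training set $S$ and an algorithm $\mathcal A$, and write $p(\boldsymbol x)=\mathbb P[\mathcal A(S)(\boldsymbol x)=+1]$. Call two coordinates *twins* if they agree in every training input.

**Lemma 3.3.** *Suppose that $\mathcal A$ is permutation equivariant, or that it trains an FCN as in Section 2. If $\tau$ swaps two twins, then $p(\tau\boldsymbol x)=p(\boldsymbol x)$ for all $\boldsymbol x$.*

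*Proof.* The first case is Definition 2.1, since $\tau S=S$.

For an FCN, consider the two columns of $\boldsymbol W$ indexed by the twins. On every training input they multiply the same number, so they enter the network only through their sum and receive identical gradients. Exchanging them therefore changes no backpropagated gradient. All parameters follow a common update rule, so for fixed minibatches, exchanging the two columns at initialization exchanges them at every later step and changes nothing else. The distribution of the initial parameters is invariant under this exchange, and hence so is that of the trained parameters. Finally, exchanging the columns has the same effect on $\boldsymbol W\boldsymbol x$ as replacing $\boldsymbol x$ by $\tau\boldsymbol x$. □

**Theorem 3.4.** *Let $\mathcal A$ be as in Lemma 3.3. For every training set of $m$ examples from the support of $P$, the test error of $\mathcal A$ under $P$ satisfies*

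$$\mathrm{err}\ \ge\ \frac12-\frac mk.\tag{4}$$

*Proof.* Call a coset *seen* if its last coordinate is $+1$ in some training input. Each input has exactly one $+1$ among the last coordinates, so at most $m$ cosets are seen. The last coordinates of two unseen cosets $T,T'$ are twins, so Lemma 3.3 gives $p(\boldsymbol x_T)=p(\boldsymbol x_{T,T'})$. Averaging over the random pair that defines $P$,

$$1-2\,\mathrm{err}=\mathbb E\big[p(\boldsymbol x_T)-p(\boldsymbol x_{T,T'})\big]\le\mathbb P[T\text{ or }T'\text{ is seen}]\le\frac{2m}{k}.\qquad\square$$

For $m\le k/4$ the error is at least $1/4$, compared with $1/8$ in the proof of [4, Theorem 3.5]. More generally, any fixed error below $1/2$ requires $\Omega(k)=\Omega(|G|)$ samples. Together with Theorem 3.2, this proves the separation.

## 4 Discussion

Both bounds come down to distinguishing $\boldsymbol x_T$ from $\boldsymbol x_{T,T'}$. All such pairs look alike to the G-CNN, so separating one of them separates them all. For an FCN, each training example breaks the symmetry of at most a $2/k$ fraction of the pairs.

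Three remarks delimit the result.

- As in [4], the upper bound concerns representation and generalization. It applies to whatever parameters training returns, and makes no claim that a particular optimizer converges.
- The order of the lower bound is optimal for permutation equivariant algorithms on $P$. The algorithm that accepts exactly the positive examples in its training set is permutation equivariant, and its expected error on $m$ independent samples is $\frac12\left(1-\frac1{2k}\right)^m$. The quadratic growth observed in the experiments of [4] therefore cannot be proved for $P$ from this symmetry alone.
- The count of sixteen classifiers relies on the filter and pooling of (1). The lower bound uses no group structure beyond the partition into cosets.

It would be interesting to find an equally short argument for G-CNNs with wider filters and average pooling.
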